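# Backfitting on Independence-Encouraging Subsamples with Any Number of Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence-encouraging subsampling (IES) selects $n$ out of $N$ observations so that their predictors, rounded to $q$ levels, resemble an orthogonal array (OA). Local linear backfitting on an IES subsample was known to converge for two predictors, and the case of $p\ge3$ predictors was left open. We prove geometric convergence for every $p$. When $n/q^2$ tends to a positive integer, the convergence factor tends to zero. The result needs only $n=o(N)$, in place of $n=O(N^\nu)$ with $\nu<2/p$. For continuous design densities it covers all bandwidths with $nh/\log n\to\infty$, in place of $nh^4\to\infty$. We also prove convergence for the sequential algorithm used in practice, provided $n/q^2$ exceeds a multiple of $p^2$, and we obtain an oracle risk bound. The bandwidth scale $\log n/n$ is optimal. When $n/q^2$ is a half-integer, the largest number of predictors for which all optimal IES subsamples are safe has exact order $n/q^2$; beyond it, backfitting can diverge.

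## 1 Introduction

When a dataset is too large for the intended analysis, one remedy is to fit the model on a carefully chosen part of it. Experimental design suggests how to make the choice. For linear regression, Wang et al. (2019) used $D$-optimality and Wang et al. (2021) used orthogonal arrays (OAs). Wang (2022) balanced the level combinations of categorical predictors.

For the nonparametric additive model, the design also determines whether the estimator can be computed. The backfitting algorithm converges for symmetric smoothers with eigenvalues in $[0,1]$ (Buja et al., 1989), but local linear smoothers are not of this type. Opsomer and Ruppert (1997) proved convergence for two weakly dependent predictors, and Opsomer (2000) derived the bias and variance in higher dimensions. Xia (2009) studied bivariate Nadaraya–Watson backfitting with $nh/\log n\to\infty$. Smooth backfitting converges under weak conditions (Mammen et al., 1999; Hiabu et al., 2022), but it is a different estimator.

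The work closest to ours is that of Zhang et al. (2023), who introduced independence-encouraging subsampling (IES). They showed that the exact minimizer of their criterion approaches an OA if $n=O(N^\nu)$ with $\nu<2/p$. Their Theorem 4 states that backfitting on this minimizer converges if $p=2$ and $nh^4\to\infty$. They left $p\ge3$ open and suggested arrays of higher strength as a way forward. Their theory does not cover the sequential algorithm by which IES is computed. We know of no later work that settles either question.

This paper makes three contributions. First, we show that strength two suffices for every $p$. Backfitting converges geometrically, uniformly over a nearly maximal range of bandwidths, and its limit is close to an oracle estimator. Second, we remove the curse of dimensionality from the subsample size and determine when the data contain an approximate OA. Third, we give finite-sample guarantees for the sequential algorithm. An example of divergence shows that the passage to many predictors requires a condition on $n/q^2$.

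Section 2 reviews backfitting and Section 3 reviews IES. Section 4 treats the exact minimizer and contains the main result, Theorem 3. Section 5 treats the sequential algorithm, Section 6 examines sharpness, and Section 7 lists what remains open. All proofs are in the Supplementary Materials at the end.

## 2 Additive Models and Backfitting

The full data $(\mathbf x_i,y_i)$, $i=1,\dots,N$, have $\mathbf x_i\in[0,1]^p$ with $p\ge2$ and follow
$$y_i=\mu+m_1(x_{i1})+\dots+m_p(x_{ip})+\epsilon_i .$$
The errors are i.i.d. with mean zero and variance $\sigma^2$, and are independent of the predictors. A subsample, always chosen without looking at the responses, has design matrix $\mathcal X^*=(x^*_{ij})$ with $n$ rows and response vector $\mathbf Y$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

Fix a predictor $j$, a kernel $K$ and a bandwidth $h_j$. With $u_i=(x^*_{ij}-x)/h_j$, the local linear weights at $x$ are
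$$W_i(x)=\frac{K(u_i)}{nh_j}\,(1,0)\,G(x)^{-1}\binom{1}{u_i},\qquad G(x)=\frac1{nh_j}\sum_{i=1}^nK(u_i)\begin{pmatrix}1&u_i\\u_i&u_i^2\end{pmatrix}.$$
The smoother $S_j$ has entries $[S_j]_{ii'}=W_{i'}(x^*_{ij})$. Its centered version is $S_j^*=(I-J)S_j$, where $J=\mathbf 1\mathbf 1^\top/n$. The backfitting equations are
$$\hat{\mathbf m}_j=S_j^*\Big(\mathbf Y-\sum_{k\ne j}\hat{\mathbf m}_k\Big),\qquad j=1,\dots,p.\tag{1}$$
Sweep $t$ of the backfitting algorithm computes, for $j=1,\dots,p$ in turn,
$$\mathbf m_j^{(t)}=S_j^*\Big(\mathbf Y-\sum_{k<j}\mathbf m_k^{(t)}-\sum_{k>j}\mathbf m_k^{(t-1)}\Big).$$
We omit the subscript for the stacked vectors in $\mathbb R^{np}$.

Let $\mathbf m_j=(m_j(x^*_{ij}))_{i\le n}$ and let $\boldsymbol\epsilon$ be the vector of subsample errors. An oracle who knew the other components would estimate the $j$th by $\tilde{\mathbf m}_j=S_j^*(\mathbf m_j+\boldsymbol\epsilon)$.

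## 3 OAs and the IES Criterion

Divide $[0,1]$ into $q\ge2$ equal intervals, called levels. Their products are called cells. Let $\delta(\mathbf x,\mathbf x')$ be the number of coordinates in which $\mathbf x$ and $\mathbf x'$ have the same level. The IES subsample $\mathcal X^*_{opt}$ is any set of $n$ observations minimizing
$$L(\mathcal X^*)=\sum_{i<i'}\delta(\mathbf x_i^*,\mathbf x_{i'}^*)^2 .$$

Let $n_j(a)$ count the rows with level $a$ in column $j$. Let $n_{jk}(a,b)$ count those with levels $a,b$ in columns $j,k$. Define $q\times q$ matrices by
$$U_{jj}=\operatorname{diag}\{n_j(a)-n/q\},\qquad U_{jk}(a,b)=n_{jk}(a,b)-n/q^2\quad(j\ne k).$$
The levels form an OA$(n,p,q,2)$ exactly when all these matrices vanish. We measure the distance from an OA by
$$\Delta=\frac qn\Big(\sum_{j,k=1}^p\|U_{jk}\|_F^2\Big)^{1/2}.$$

Let $\phi(\mathbf x)$ be the array $(U_{jk})_{j,k}$ of the design with the single row $\mathbf x$, viewed as a Euclidean vector. Put $w=\sum_i\phi(\mathbf x_i^*)$. Direct calculation gives
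$$\Delta=\frac{q\|w\|}n,\qquad\langle\phi(\mathbf x),\phi(\mathbf x')\rangle=\delta(\mathbf x,\mathbf x')^2-\frac{p(p+q-1)}{q^2},\qquad\|\phi(\mathbf x)\|\le p.\tag{2}$$
Hence minimizing $L$ is the same as minimizing $\Delta$. Identities of this kind appear in Xu (2003) and Wang (2022).

For $j\ne k$, let $d_{jk}=n^{-1}\sum_{a,b}|U_{jk}(a,b)|$, and let $F_{jk}$ be the empirical distribution function of columns $j$ and $k$. Enclosing a rectangle between two grid rectangles and using the Cauchy–Schwarz inequality gives
$$\sup_{s,t\in[0,1]}|F_{jk}(s,t)-st|\le d_{jk}+2/q\le\Delta+2/q.\tag{3}$$

## 4 Theory for IES Subsamples

### 4.1 Approximation of an OA

In asymptotic statements, $N\to\infty$ while $p$ and the design density are fixed.

**Assumption 1.** The vectors $\mathbf x_i$ are i.i.d. with a density $f\ge f_0>0$ on $[0,1]^p$.

**Assumption 2.** We have $q\to\infty$, $n/q^2\to\lambda\in(0,\infty]$ and $n/N\to\kappa\in[0,1]$.

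No OA is assumed to exist, and $q$ need not be a prime power. Define
$$\kappa^*=\sup\{c:\ f\ge cg\text{ a.e. for some probability density }g\text{ with uniform bivariate margins}\}.$$
Then $f_0\le\kappa^*\le1$. The constraint $f\ge cg$ is the population form of the bounded designs used in subdata selection (e.g., Yang et al., 2026).

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for $\mathcal X^*_{opt}$.*

*(i) If $\lambda<\infty$, $\kappa=0$ and $\theta$ is the fractional part of $\lambda$, then*
$$\frac{p(p-1)\theta(1-\theta)}{\lambda^2}-o(1)\le\Delta^2\le\frac{p^2\theta(1-\theta)}{\lambda^2}+o_P(1).$$

*(ii) If $\lambda=\infty$ and $\kappa<\kappa^*$, then $\Delta=O_P(q/\sqrt n)$.*

*(iii) If $\lambda<\infty$ and $\kappa>0$, or if $\lambda=\infty$ and $\kappa>\kappa^*$, then $\Pr(\Delta\ge c)\to1$ for some $c>0$.*

Thus, for finite $\lambda$, we have $\Delta\to0$ in probability if and only if $\lambda$ is an integer and $n=o(N)$. Zhang et al. (2023) required every one of the $q^p$ cells to be occupied. In Theorem 1 almost all cells may be empty. The proof instead finds a large hypergraph matching in the data, as in Rödl's (1985) construction of approximate designs, and then repairs its margins.

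### 4.2 Additive modeling with any number of predictors

**Assumption 3.** The kernel $K$ is a symmetric density of bounded variation supported on $[-1,1]$.

We begin with a result for an arbitrary fixed design. For an integer $Q$, let $U^{(Q)}_{jk}$ be the matrices of Section 3 computed with $Q$ levels, and put
$$r_Q=\frac Qn\Big(\sum_{j,k}\|U^{(Q)}_{jk}\|^2\Big)^{1/2}.$$
Clearly $r_q\le\Delta$. Since $r_Q$ uses operator norms, it can be small even when $Q^2$ is much larger than $n$. This is what permits small bandwidths.

**Theorem 2.** *Under Assumption 3 there is a constant $C_K\ge2$, depending only on $K$, with the following property. Take any $p\ge2$, any design, any integer $Q\ge2$ and any $h\in(0,1/2]$ such that*
$$\rho:=C_K\{r_Q+p(Qh)^{-1/2}\}<1 .$$
*Then the following hold for all $h_1,\dots,h_p\in[h,1/2]$.*

*(i) The smoothers are well defined, and (1) has a unique solution for every $\mathbf Y$. For every starting value and every $t\ge1$,*
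$$\|\mathbf m^{(t)}-\hat{\mathbf m}\|\le C_K\,p\,\rho^{t-1}\|\mathbf m^{(0)}-\hat{\mathbf m}\|.$$

*(ii) If each $m_j$ is twice continuously differentiable with $\max|m_j''|^2\le\eta$, then for nonrandom bandwidths*
$$\frac1n\sum_{j=1}^p\mathrm E\big(\|\hat{\mathbf m}_j-\tilde{\mathbf m}_j\|^2\mid\mathcal X^*\big)\le C_K\,\rho^2\sum_{j=1}^p\Big(\eta h_j^4+\frac{\sigma^2}{nh_j}\Big).$$

The last sum is the usual order of the oracle's risk. When $\rho\to0$, the cost of not knowing the other components is therefore of smaller order.

**Assumption 4.** The smallest bandwidth considered, $h_N\in(0,1/2]$, satisfies one of the following.

(a) $qh_N\to\infty$.

(b) $nh_N/\log n\to\infty$, the density $f$ is continuous on $[0,1]^p$, and ties in the selection are broken using only the levels of the full data and independent randomization.

Random tie-breaking meets the last requirement, because $L$ depends only on the levels. Under (a), ties may be broken in any way.

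**Theorem 3.** *Let $p\ge2$ and let Assumptions 1–4 hold. Suppose that one of the following is true:*

*(i) $\kappa=0$ and $\lambda$ is a positive integer;*

*(ii) $\kappa<\kappa^*$ and $\lambda=\infty$;*

*(iii) $\kappa=0$ and $C_Kp/2<\lambda<\infty$.*

*Then, with probability tending to one, backfitting on $\mathcal X^*_{opt}$ converges to the unique solution of (1), simultaneously for all $h_1,\dots,h_p\in[h_N,1/2]$. Both conclusions of Theorem 2 hold, with $\rho=o_P(1)$ in cases (i) and (ii) and with $\rho\le C_Kp/(2\lambda)+o_P(1)$ in case (iii).*

Theorem 4 of Zhang et al. (2023) is contained in case (i) with $p=2$. Their assumptions imply ours, since for finite $\lambda$ Assumption 4(a) reads $nh_N^2\to\infty$. Case (ii) allows the subsample to be a fixed fraction of the data. The convergence statement is uniform in the bandwidths, so it also applies when they are chosen from this range by cross-validation.

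## 5 The Sequential Implementation

Exact minimization of $L$ is impractical. Algorithm 1 of Zhang et al. (2023) starts from one observation and repeatedly adds an unselected observation
$$\mathbf x^*_{t+1}\in\arg\min_{\mathbf x}\sum_{i\le t}\delta(\mathbf x_i^*,\mathbf x)^2.$$
Let $\mathcal X^*_{seq}$ denote any possible output.

By (2), this is greedy discrepancy minimization of the kind studied by Chen et al. (2010) and Pronzato (2021). Their algorithms may reuse points. Here each observation can be used only once, so we must show that the algorithm does not exhaust the observations it needs later.

**Theorem 4.** *Let Assumption 1 hold, and let $p,q\ge2$ and $12p^2n\le f_0N$. For $\tau\ge1$, put $\xi=20\tau\{n/(f_0N)\}^{1/2}$. With probability at least $1-e^{-f_0N/8}-e^{-2\tau^2}$, every output $\mathcal X^*_{seq}$ satisfies*
$$\Delta\le(1+\xi)\frac{pq}{\sqrt n}$$
*and, if $n\ge q^2$,*
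$$\max_{j\ne k}d_{jk}\le\frac{p^2q^2}{n}\Big\{13(1+\xi)^2+6\log\frac n{q^2}\Big\}.$$

For fixed $p$ and bounded $\xi$, the second bound is optimal up to the logarithm: every design has $d_{jk}\ge q^2/(2n)$ when $n/q^2$ is a half-integer. Independent draws from the uniform distribution attain only the order $q/\sqrt n$. The proof of this bound adapts the suffix-averaging argument of Shamir and Zhang (2013).

**Theorem 5.** *Let $p\ge2$ and let Assumptions 1–4 hold. The conclusions of Theorem 3 hold for $\mathcal X^*_{seq}$ in the following cases:*

*(i) $\kappa<f_0/(12p^2)$ and $\lambda=\infty$, with $\rho=o_P(1)$;*

*(ii) $\kappa=0$ and $C_K^2p^2<\lambda<\infty$, with $\rho\le C_Kp/\sqrt\lambda+o_P(1)$.*

Theorems 2 and 4 are finite-sample results, so they also allow $p$ to grow and $f_0$ to shrink. Take $Q=q$ and $\tau^2=f_0N/n$. For a constant $C$ depending only on $K$, backfitting on $\mathcal X^*_{seq}$ then converges with probability at least $1-e^{-f_0N/8}-e^{-2f_0N/n}$ whenever
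$$Cp^2q^2\le n\le\frac{f_0N}{12p^2}\qquad\text{and}\qquad\frac{Cp^2}q\le h_j\le\frac12\quad\text{for all }j.$$

## 6 Sharpness of the Conditions

**Theorem 6.** *(i) Let Assumption 1 hold and let $K$ be the Epanechnikov kernel. Fix $\lambda\in\{\frac12,\frac32,\dots\}$ and $p>32\lambda+1$. Let $q$ and $1/h$ be powers of two with $h\to0$ and $qh\to\infty$. Let $n=\lambda q^2$ and $N/(q^p\log q)\to\infty$. With probability tending to one, there is a subsample that minimizes $L$, is a possible output of the sequential algorithm, and has the following property: backfitting from zero with all $h_j=h$ has unbounded iterates for Lebesgue-almost every $\mathbf Y$.*

*(ii) Consider any case of Theorem 3 or 5 with $\lambda<\infty$, with $f$ and the tie-breaking as in Assumption 4(b). If $h_1\le\log n/(20n)$, then $S_1$ is undefined with probability tending to one.*

Part (i) shows that the requirement $\lambda>C_Kp/2$ in Theorem 3(iii) has the correct order in $p$. It also shows that the integrality of $\lambda$ cannot be dropped from Theorem 3(i). Part (ii) shows that the scale $\log n/n$ in Assumption 4(b) cannot be lowered.

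## 7 Discussion

Pairwise balance is enough for local linear backfitting with any number of predictors, and IES attains it with subsamples of size $o(N)$.

Several questions remain. For the sequential algorithm, $\lambda$ of order $p^2$ is sufficient, while our example shows only that order $p$ is needed. That example uses a particular resolution of ties and does not show that divergence is likely under random tie-breaking. We have not optimized $C_K$, so Theorem 5 does not certify the small values of $n/q^2$ used in the numerical work of Zhang et al. (2023). Finally, Theorem 1(i) gives no rate of convergence, whereas those authors obtain one in their narrower range of $n$.

## Supplementary Materials: Proofs

We use the following thinning device. Suppose $f\ge cg$ for a density $g$. Mark each observation independently with probability $cg(\mathbf x_i)/f(\mathbf x_i)$. The number of marks is binomial$(N,c)$, and given the marks the marked points are i.i.d. with density $g$. If $g$ has uniform bivariate margins, then $\phi$ has mean zero under $g$.

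The variance of a random vector $X$ means $\mathrm E\|X-\mathrm EX\|^2$. The sum of a simple random sample of $s$ out of $M$ vectors of norm at most $p$ has variance at most
$$p^2s(M-s)/(M-1)\le p^2(M-s).\tag{S1}$$

### S1 Proof of Theorem 1

We use a consequence of Kahn's (1996) extension of the theorem of Pippenger and Spencer (1989).

> For every $k\ge2$ and $\alpha>0$ there is $D_0$ such that the following holds for $D\ge D_0$. If a $k$-uniform hypergraph has maximum degree at most $D$ and any two edges share at most one vertex, then its edges can be partitioned into at most $(1+\alpha)D$ matchings.

**Lemma S1.** *Let $q\to\infty$ and $M/q^2\to\infty$. Among $M$ independent uniform points in $[0,1]^p$, the minimum of $\|w\|$ over subsets of size $q^2$ is $o_P(q)$.*

*Proof.* Fix $\gamma\in(0,1/2)$ and put $\alpha=\gamma^3/3$.

*Step 1: a large partial array.* Take the first $\nu q^2$ points, where $\nu$ is a large fixed integer, and let $D=(1+\alpha)\nu$. Form a hypergraph whose vertices are the tuples $(j,k,a,b)$ with $j<k$. Each point gives an edge, consisting of its $\binom p2$ level pairs.

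Discard a point if one of its vertices has degree above $D$, or if it shares three levels with another of these points. By Chebyshev's inequality and a union bound, a given point is discarded with probability at most
$$\binom p2\frac{\nu}{(\alpha\nu-1)^2}+\binom p3\frac\nu q.$$
This is at most $\alpha$ if first $\nu$ and then $q$ is large. We also take $\nu\ge D_0$.

Two surviving edges share at most one vertex. They can therefore be partitioned into at most $(1+\alpha)^2\nu$ matchings. For $p=2$ this is immediate from the degree bound. The largest matching $A$ satisfies
$$|A|\le q^2,\qquad\mathrm E|A|\ge\frac{1-\alpha}{(1+\alpha)^2}q^2\ge(1-\gamma^3)q^2.$$
By Markov's inequality, $|A|\ge(1-\gamma^2)q^2$ with probability at least $1-\gamma$. Condition on such an $A$. Its pair counts $c_{jk}(a,b)$ are $0$ or $1$, and its level counts satisfy $c_j(a)\le q$.

*Step 2: repairing the margins.* Put
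$$r=\lceil\gamma q^2\rceil,\qquad t=\frac{q^2-r}{|A|}\in[1-r/q^2,\,1],\qquad\pi_j(a)=\frac{q-tc_j(a)}r.$$
Each $\pi_j$ is a probability vector with entries at most $1/(\gamma q)$. Moreover $r\pi_j(a)=(1-t)q+t\{q-c_j(a)\}$, where
$$0\le(1-t)q\le r/q,\qquad\sum_a\{q-c_j(a)\}^2\le q(q^2-|A|)\le r^2/q.$$
Hence $\|\pi_j\|\le2/\sqrt q$.

Keep a simple random sample of $q^2-r$ points of $A$. Add $r$ independent points whose levels have law $\pi_1\otimes\dots\otimes\pi_p$. These are obtained by rejection sampling from the points not used in Step 1: accept levels $(a_1,\dots,a_p)$ with probability $\prod_j\{\gamma q\pi_j(a_j)\}$. With an unlimited supply this uses $r\gamma^{-p}=O(q^2)$ points on average. So the available points suffice with probability tending to one, and we may compute as if the supply were unlimited.

The resulting design has $q^2$ rows, with
$$\mathrm EU_{jj}=0,\qquad\mathrm EU_{jk}=r\pi_j\pi_k^\top-(\mathbf 1\mathbf 1^\top-tc_{jk})\quad(j\ne k).$$
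The entries of the last bracket lie in $[0,1]$ and sum to $r$. Hence $\|\mathrm EU_{jk}\|_F\le4r/q+\sqrt r\le5\sqrt r$. The retained points, by (S1), and the new points each contribute at most $p^2r$ to the variance of $w$. Thus $\mathrm E\|w\|^2\le27p^2r$, and
$$\Pr\big(\min\|w\|^2>\sqrt\gamma\,q^2\big)\le\gamma+27p^2\sqrt\gamma+o(1).$$
Letting $\gamma\to0$ finishes the proof. ∎

*Proof of (i).* Write $n/q^2=b+\theta_N$ with $b$ an integer and $0\le\theta_N<1$. Then $\theta_N(1-\theta_N)\to\theta(1-\theta)$. Integers with mean $b+\theta_N$ have variance at least $\theta_N(1-\theta_N)$. So every design satisfies
$$\Delta^2\ge p(p-1)\theta_N(1-\theta_N)q^4/n^2,\tag{S2}$$
which is the lower bound.

For the upper bound, thin with $g=1$ and $c=f_0$. Split the marked points into $b+1$ nearly equal groups. Since $N/q^2\to\infty$, Lemma S1 gives in each group a block of $q^2$ points with $\|w\|=o_P(q)$. Take $b$ whole blocks and a simple random sample of $\theta_Nq^2$ points from the last. Given the blocks, the mean of $w$ has norm $o_P(q)$. By (S1), its variance is at most $p^2\theta_N(1-\theta_N)q^4/(q^2-1)$. Some realization has $\|w\|^2$ at most its expectation, and the bound follows from (2).

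*Proof of (ii).* Choose $c>\kappa$ and a density $g$ with uniform bivariate margins such that $f\ge cg$. With probability tending to one, at least $n$ points are marked. The first $n$ of them satisfy $\mathrm E\|w\|^2\le np^2$, which proves the claim.

*Proof of (iii).* First let $\lambda<\infty$ and $\kappa>0$. Let $B$ count the level pairs of columns 1 and 2 that do not occur in the full data. Jensen's inequality gives
$$\mathrm EB/q^2\ge(1-q^{-2})^N\to e^{-\lambda/\kappa}.$$
Changing one observation changes $B$ by at most one, so $\operatorname{Var}B\le N=O(q^2)$ by the Efron–Stein inequality. Every subsample has $\Delta^2\ge B/q^2$, and the claim follows from Chebyshev's inequality.

Now let $\kappa>\kappa^*$. Let $\mathcal M$ be the weakly compact set of probability measures $\pi$ with $\kappa\pi\le f\,d\mathbf x$. Consider
$$\Phi(\pi)=\max_{j\ne k}\sup_{s,t\in[0,1]}|\pi(x_j\le s,\,x_k\le t)-st|.$$
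By Pólya's theorem, $\Phi$ is weakly continuous at every absolutely continuous measure. It is positive on $\mathcal M$ by the definition of $\kappa^*$, so $\min_{\mathcal M}\Phi>0$. Almost surely, the empirical law of the full data converges weakly to $f\,d\mathbf x$. Every weak limit point of the empirical laws of the subsamples then lies in $\mathcal M$. By (3), $\liminf\Delta\ge\min_{\mathcal M}\Phi$ almost surely. ∎

### S2 Proof of Theorem 2

In this section levels refer to the partition into $Q$ intervals, and $C$ denotes constants depending only on $K$. Let $P_j$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on each level of column $j$. Put $\Pi_j=P_j-J$ and $R_j=S_j-P_jS_jP_j$.

**Lemma S2.** *There is $H_0\ge1$, depending only on $K$, such that the following holds. Suppose that each level of column $j$ contains between $n/(2Q)$ and $3n/(2Q)$ points, that $h_j\le1/2$, and that $H_j=Qh_j\ge H_0$. Then $G(x)$ is invertible on $[0,1]$. For $x,x'$ in the same level,*
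$$\sum_i|W_i(x)|\le C,\qquad\sum_i|W_i(x)-W_i(x')|\le C/H_j.$$
*Moreover,*
$$\|S_j\|\le C,\qquad\|R_j\|\le\frac C{H_j},\qquad\|S_j\|_F^2\le\frac C{h_j},\qquad\|R_j\|_F^2\le\frac C{h_jH_j}.$$

*Proof.* For $l\in\mathbb Z$, let $\omega_l$ be the sum of the oscillations of $K(u)$, $uK(u)$ and $u^2K(u)$ on $[(l-1)/H_j,(l+1)/H_j]$. Bounded variation gives $\sum_l\omega_l\le C$. If $x$ has level $a$ and $t$ has level $b$, then $(t-x)/h_j$ lies in the interval with $l=b-a$.

Replace each summand of $G(x)$ by its average as $x^*_{ij}$ ranges over its level. This changes $G(x)$ by at most $C(nh_j)^{-1}(n/Q)\sum_l\omega_l\le C/H_j$. The result is
$$\int K(u)\begin{pmatrix}1&u\\u&u^2\end{pmatrix}\varphi(x+uh_j)\,du,$$
where $\varphi$ is the histogram density of column $j$. We have $\varphi\ge1/2$ on $[0,1]$. Since $h_j\le1/2$, the point $x+uh_j$ lies in $[0,1]$ for all $u\in[0,1]$ or for all $u\in[-1,0]$. So the smallest eigenvalue of the integral is at least $1/C$, and $\|G(x)^{-1}\|\le C$ if $H_0$ is large. The same oscillation bound gives $\|G(x)-G(x')\|\le C/H_j$ within a level, and hence $\|G(x)^{-1}-G(x')^{-1}\|\le C/H_j$.

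Write $W_i(x)=E(x,x^*_{ij})/(nh_j)$, where
$$E(x,t)=K(u)\,(1,0)\,G(x)^{-1}(1,u)^\top,\qquad u=(t-x)/h_j.$$
Then $|E(x,t)|\le C\,1\{|t-x|\le h_j\}$. The oscillation of $E$ on the product of levels $a$ and $b$ is at most
$$C\big(\omega_{b-a}+H_j^{-1}1\{|b-a|\le H_j+1\}\big).$$
These bounds sum to at most $C$ over $a$ or over $b$. Each level has at most $3n/(2Q)$ points, so both claims about the weights follow.

The matrix $P_jS_jP_j$ replaces each entry of $S_j$ by its average over the corresponding pair of levels. Thus the absolute row and column sums are at most $C$ for $S_j$, and at most $C/H_j$ for $R_j$. The Schur test gives the operator norms. All entries of both matrices are at most $C/(nh_j)$ in absolute value, which gives the Frobenius norms. ∎

Let $H=Qh$. The main device is a norm adapted to each predictor:
$$\|v\|_j=\|v\|+\sqrt H\,\|(I-P_j)v\|.$$

**Lemma S3.** *Suppose that $H\ge H_0$, all $h_j\in[h,1/2]$, and all columns satisfy the count condition of Lemma S2. Then for all $j,k$ and $v\in\mathbb R^n$,*
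$$\|S_j^*v\|_j\le C\|v\|,\qquad\|S_j^*v-\Pi_jS_j\Pi_j\Pi_kv\|_j\le CH^{-1/2}\|v\|_k.\tag{S3}$$
*For $j\ne k$, we also have $\|\Pi_j\Pi_k\|\le2Q\|U^{(Q)}_{jk}\|/n$.*

*Proof.* Both $S_j^*$ and $\Pi_k$ annihilate constants, and centering increases none of the norms. So we may assume $Jv=0$. Then
$$S_j^*v=\Pi_jS_j\Pi_jv+(I-J)R_jv.$$
The last term has $\|\cdot\|_j$-norm at most $CH^{-1/2}\|v\|$. On the range of $\Pi_j$, the norms $\|\cdot\|_j$ and $\|\cdot\|$ agree. Finally, $\|v-\Pi_kv\|\le H^{-1/2}\|v\|_k$. These facts prove (S3).

Let $Z_j$ be the $n\times Q$ matrix of level indicators of column $j$, and let $D_j=Z_j^\top Z_j$. Then
$$P_jP_k=Z_jD_j^{-1}\big(U^{(Q)}_{jk}+nQ^{-2}\mathbf 1\mathbf 1^\top\big)D_k^{-1}Z_k^\top.\tag{S4}$$
Since $\|Z_jD_j^{-1}\|^2\le2Q/n$, this matrix is within $2Q\|U^{(Q)}_{jk}\|/n$ of a matrix of rank one. Also $P_jP_k=J+\Pi_j\Pi_k$ is an orthogonal direct sum, so its second singular value is $\|\Pi_j\Pi_k\|$. The last claim follows. ∎

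*Proof of (i).* If $C_K$ is large, then $\rho<1$ forces $r_Q\le1/2$ and $H\ge H_0$, so both lemmas apply. For $j\ne k$ they give
$$\|S_j^*v\|_j\le\gamma_{jk}\|v\|_k,\qquad\gamma_{jk}=C\big(Q\|U^{(Q)}_{jk}\|/n+H^{-1/2}\big).$$
For large $C_K$ we have $(\sum_{j\ne k}\gamma_{jk}^2)^{1/2}\le\rho/2$.

Give $\mathbb R^{np}$ the norm $\|\mathbf v\|_*=(\sum_j\|v_j\|_j^2)^{1/2}\ge\|\mathbf v\|$. Define $(T\mathbf v)_j=S_j^*\sum_{k\ne j}v_k$, and split $T=T_<+T_>$ according to whether $k<j$ or $k>j$. By the Cauchy–Schwarz inequality, each of these three operators has norm at most $\rho/2$ with respect to $\|\cdot\|_*$.

Equation (1) reads $(I+T)\hat{\mathbf m}=(S_j^*\mathbf Y)_j$, so it has a unique solution. A sweep multiplies the error by $-(I+T_<)^{-1}T_>$, whose norm is at most $(\rho/2)/(1-\rho/2)\le\rho$. For the first sweep we use instead $\|T_>\mathbf v\|_*\le Cp\|\mathbf v\|$, which follows from the first bound in (S3). This proves (i).

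*Proof of (ii).* Let $\mathbf m_k^c=(I-J)\mathbf m_k$. From (1) and $S_j^*\mathbf 1=0$ we get $\hat{\mathbf m}=\tilde{\mathbf m}-T(\hat{\mathbf m}-\mathbf m^c)$. Thus $(I+T)(\hat{\mathbf m}-\tilde{\mathbf m})=-T(\tilde{\mathbf m}-\mathbf m^c)$, and
$$\|\hat{\mathbf m}-\tilde{\mathbf m}\|\le\rho\,\|\tilde{\mathbf m}-\mathbf m^c\|_*.\tag{S5}$$
Now $\tilde{\mathbf m}_k-\mathbf m_k^c=S_k^*\boldsymbol\epsilon+(I-J)\mathbf b_k$, where $\mathbf b_k=S_k\mathbf m_k-\mathbf m_k$. Since $(I-P_k)S_k^*=(I-P_k)R_k$,
$$\mathrm E\|S_k^*\boldsymbol\epsilon\|_k^2\le2\sigma^2\big(\|S_k\|_F^2+H\|R_k\|_F^2\big)\le C\sigma^2/h_k.$$

The entries of $\mathbf b_k$ are values of $b(x)=\sum_iW_i(x)m_k(x^*_{ik})-m_k(x)$. Fix $x,x'$ in one level. The weights reproduce linear functions, so we may subtract from $m_k$ its tangent at $x$. Afterwards $|m_k(t)|\le\sqrt\eta\,(t-x)^2/2$. Only points within $2h_k$ of $x$ have nonzero weight at $x$ or $x'$. Lemma S2 and $|x-x'|\le h_k/H_k$ therefore give
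$$|b(x)|\le C\sqrt\eta\,h_k^2,\qquad|b(x)-b(x')|\le C\sqrt\eta\,h_k^2/H_k.$$
Hence $\|(I-J)\mathbf b_k\|_k^2\le Cn\eta h_k^4$. Substituting both bounds into (S5) completes the proof. ∎

### S3 Proof of Theorem 3

**Lemma S4.** *Under Assumptions 1, 2 and 4, there are integers $Q=Q_N$ with $Qh_N\to\infty$ such that $r_Q\le\Delta+o_P(1)$ on the event $\{\Delta\le1\}$. This holds for both $\mathcal X^*_{opt}$ and $\mathcal X^*_{seq}$.*

*Proof.* Under Assumption 4(a), take $Q=q$. Under 4(b), take $Q=sq$ with $s=\lceil q^{-1}\{n/(h_N\log n)\}^{1/2}\rceil$. Then $Qh_N\to\infty$. Since $q=O(\sqrt n)$, we also have $Q\log n/n\to0$.

Condition on the $q$-levels of the full data and on the randomization. This fixes the selected indices and $\Delta$; suppose $\Delta\le1$. The selected points are now independent, each with density proportional to $f$ on its cell. By uniform continuity and $f\ge f_0$, these densities are within a factor $1\pm\omega$ of uniform, for a deterministic $\omega\to0$.

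Let $B_{jk}=s^{-2}\mathbf 1\mathbf 1^\top$ for $j\ne k$ and $B_{jj}=s^{-1}I$, both of order $s$. If the points were uniform on their cells, the conditional mean of $U^{(Q)}_{jk}$ would be $U_{jk}\otimes B_{jk}$, of norm $\|U_{jk}\|/s$. The expected count matrix would have row and column sums at most $2n/Q$, because $n_j(a)\le2n/q$. The true expected counts are within a factor $1\pm\omega$ of these. The Schur test gives
$$\frac Qn\|\mathrm EU^{(Q)}_{jk}\|\le\frac qn\|U_{jk}\|+2\omega.$$

We now use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered $Q\times Q$ matrices with $\|X_i\|\le2$, it states that
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2Q\exp\Big(-\frac{t^2/2}{v+2t/3}\Big),$$
where $v$ is the larger of $\|\sum_i\mathrm EX_iX_i^\top\|$ and $\|\sum_i\mathrm EX_i^\top X_i\|$.

Each selected point adds to the count matrix a matrix with a single entry one. Let $X_i$ be its centered version. Centering only decreases the two second-moment matrices, so $v$ is at most the largest expected count of a $Q$-level. This is at most $4n/Q$ for large $N$. For $\alpha\in(0,1]$ we obtain
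$$\Pr\big(\|U^{(Q)}_{jk}-\mathrm EU^{(Q)}_{jk}\|\ge\alpha n/Q\big)\le2Q\exp\{-\alpha^2n/(10Q)\}\to0.$$
The triangle inequality finishes the proof. ∎

By Theorem 1, $\Delta=o_P(1)$ in cases (i) and (ii) of Theorem 3. In case (iii), $\Delta\le p/(2\lambda)+o_P(1)$. In each case $\Pr(\Delta\le1)\to1$. With $Q$ from Lemma S4 and $h=h_N$, we get $\rho\le C_K\Delta+o_P(1)$. So $\Pr(\rho<1)\to1$, and Theorem 2 applies. ∎

### S4 Proofs of Theorems 4 and 5

Write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. Let $\bar{\mathrm E}$ denote integration over a uniform $\mathbf x\in[0,1]^p$. Put
$$w_t=\sum_{i\le t}\phi(\mathbf x_i^*),\qquad g_t(\mathbf x)=\langle w_t,\phi(\mathbf x)\rangle,\qquad\ell_t=g_t(\mathbf x^*_{t+1}).$$
By (2), $\ell_t$ is the minimum of $g_t$ over the observations still unselected after $t$ steps. This includes $t=0$, where $\ell_0=0$.

*Step 1: the selected points carry little of the negative part of $g_t$.* Fix $t$ and write $g=g_t$. Then $g=\sum_{j,k}u_{jk}$, where $u_{jk}(\mathbf x)$ is the entry of $U_{jk}$, computed from the first $t$ rows, at the levels of $x_j$ and $x_k$. Each $u_{jk}$ has mean zero. For $j\ne k$, we have $\bar{\mathrm E}(u_{jk}\mid x_j)=u_{jj}/q$. Hence
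$$\bar{\mathrm E}(g\mid x_j)=\Big(1+\frac{2(p-1)}q\Big)u_{jj},\qquad\bar{\mathrm E}(g\mid x_j,x_k)=2u_{jk}+\Big(1+\frac{2(p-2)}q\Big)(u_{jj}+u_{kk}).$$
Conditional expectation contracts the $L^1$ norm, so for all $j,k$,
$$\bar{\mathrm E}|u_{jk}|\le\tfrac32\bar{\mathrm E}|g|=3\bar{\mathrm E}g_-.\tag{S6}$$

Wherever $u_{jk}<0$, the corresponding count is below its uniform share of $t$. Therefore
$$\sum_{i\le t}u_{jk}(\mathbf x_i^*)_-\le t\,\bar{\mathrm E}(u_{jk})_-=\tfrac t2\,\bar{\mathrm E}|u_{jk}|.$$
Summing over $j$ and $k$ gives
$$\sum_{i\le t}g(\mathbf x_i^*)_-\le\tfrac32p^2t\,\bar{\mathrm E}g_-.\tag{S7}$$

*Step 2: a uniform bound for the full data.* Thin to the uniform density with $c=f_0$, and let $M=\lceil f_0N/2\rceil\ge6p^2n$. By the Chernoff bound, at least $M$ points are marked, except with probability at most $e^{-f_0N/8}$. Let $\mathcal U$ consist of the first $M$.

The function $\psi(s)=s-s_-=\min(s,2s)$ is increasing, positively homogeneous and 2-Lipschitz. Define
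$$V=\sup_{\|w\|\le1}\Big\{\frac1M\sum_{\mathbf x\in\mathcal U}\psi(\langle w,\phi(\mathbf x)\rangle)-\bar{\mathrm E}\psi(\langle w,\phi\rangle)\Big\}\ge0.$$
Symmetrization and the contraction inequality for independent random signs $\zeta_{\mathbf x}$ give
$$\mathrm EV\le\frac4M\,\mathrm E\Big\|\sum_{\mathbf x\in\mathcal U}\zeta_{\mathbf x}\phi(\mathbf x)\Big\|\le\frac{4p}{\sqrt M}.$$
Changing one point changes $V$ by at most $3p/M$. By the bounded differences inequality, $V\le(4+3\tau)p/\sqrt M$ except with probability at most $e^{-2\tau^2}$. See Boucheron et al. (2013) for these inequalities. On the resulting event, $2V\le\xi p/\sqrt n$. The rest of the proof is deterministic and applies to every run.

*Step 3: the bound on $\Delta$.* We have $\bar{\mathrm E}\psi(g)=-\bar{\mathrm E}g_-$ and $\psi(s)\ge-2s_-$. By (S7), the sum of $\psi(g)$ over the unselected points of $\mathcal U$ is at most
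$$M\big(V\|w_t\|-\bar{\mathrm E}g_-\big)+3p^2t\,\bar{\mathrm E}g_-\le M\big(V\|w_t\|-\tfrac12\bar{\mathrm E}g_-\big).$$
There are between $M/2$ and $M$ such points, and each has $g\ge\ell_t$. So the same sum is at least $\frac M2(\ell_t)_+-2M(\ell_t)_-$. Therefore
$$(\ell_t)_++\bar{\mathrm E}(g_t)_-\le2V\|w_t\|+4(\ell_t)_-.\tag{S8}$$
In particular $\ell_t\le2V\|w_t\|$, and
$$\|w_{t+1}\|^2\le\|w_t\|^2+2\ell_t+p^2\le(\|w_t\|+2V)^2+p^2.$$
By induction, $\|w_t\|\le p\sqrt t+2Vt\le(1+\xi)p\sqrt n$ for all $t\le n$. This is the first claim.

*Step 4: the bound on $d_{jk}$.* For $s\le t$, the point $\mathbf x^*_{t+1}$ was available after $s$ steps, so $g_s(\mathbf x^*_{t+1})\ge\ell_s$. Hence
$$0\le\|w_n-w_s\|^2=\sum_{t=s}^{n-1}\big\{2\langle w_t-w_s,\phi(\mathbf x^*_{t+1})\rangle+\|\phi(\mathbf x^*_{t+1})\|^2\big\}\le\sum_{t=s}^{n-1}\{2(\ell_t-\ell_s)+p^2\}.$$
Let $A_r$ be the average of $\ell_{n-r},\dots,\ell_{n-1}$. The display says that $\ell_{n-r}\le A_r+p^2/2$. Thus $A_n\ge-p^2/2$, and for $r\ge2$,
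$$A_{r-1}=\frac{rA_r-\ell_{n-r}}{r-1}\ge A_r-\frac{p^2}{2(r-1)}.$$
It follows that $A_{q^2}\ge-\frac12p^2\{2+\log(n/q^2)\}$. Some $t\in[n-q^2,n-1]$ has $\ell_t\ge A_{q^2}$. For this $t$, (S6) and (S8) give
$$\bar{\mathrm E}|u_{jk}|\le3\xi(1+\xi)p^2+12p^2+6p^2\log(n/q^2).$$
For $j\ne k$, each of the remaining steps changes $\bar{\mathrm E}|u_{jk}|$ by at most $2/q^2$. The total change is at most $2\le p^2/2$. After step $n$ we have $d_{jk}=(q^2/n)\bar{\mathrm E}|u_{jk}|$. This proves Theorem 4. ∎

*Proof of Theorem 5.* In both cases $12p^2n\le f_0N$ for large $N$. Apply Theorem 4 with $\tau\to\infty$ sufficiently slowly. This gives $\Delta=o_P(1)$ in case (i) and $\Delta\le p/\sqrt\lambda+o_P(1)$ in case (ii). Lemma S4 and Theorem 2 finish the proof as in Section S3. ∎

### S5 Proof of Theorem 6

*Proof of (i).* By a Chernoff bound and a union bound, with probability tending to one every cell contains at least $\lambda+\frac12$ observations. We work on this event.

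*The subsample.* Let $\chi(x)=(-1)^{\lfloor2x/h\rfloor}$ for $x\in\mathbb R$. For large $N$ it is constant on each level, and each sign occupies $q/2$ levels.

Take distinct elements $c_1,\dots,c_p$ of a field of order $s$. As $u$ and $v$ range over the field, the rows $(u+c_jv)_{j\le p}$ form an OA$(s^2,p,s,2)$. The rows with a fixed $v$, which we call a round, use each level once in each column.

List $\lambda-\frac12$ copies of this array with $s=q$, round by round. Then list two arrays with $s=q/2$, one on the positive levels and one on the negative levels, merging their rounds in pairs. No cell is used more than $\lambda+\frac12$ times, so the list can be realized by distinct observations.

When a row is added, each of its levels and level pairs has the smallest current count in its column or pair of columns. The sequential criterion at levels $(a_j)$ equals $\sum_jn_j(a_j)+\sum_{j\ne k}n_{jk}(a_j,a_k)$. So the list is a possible run of the sequential algorithm. At the end,
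$$n_j(a)=n/q,\qquad n_{jk}(a,b)=\lambda+\tfrac12\chi(a)\chi(b).$$
This design attains (S2), so it also minimizes $L$.

*A negative mode of the smoothers.* Use the notation of Section S2 with $Q=q$ and $H=qh$. The margins are exactly uniform, so Lemmas S2 and S3 apply. Let $e_j=n^{-1/2}(\chi(x^*_{ij}))_{i\le n}$, a unit vector in the range of $\Pi_j$. By (S4),
$$\Pi_j\Pi_k=e_je_k^\top/(2\lambda)\qquad(j\ne k).\tag{S9}$$

For $x\in[h,1-h]$, the averaging argument in Lemma S2 gives $G(x)=\operatorname{diag}(1,\frac15)+O(1/H)$ and
$$\sum_iW_i(x)\chi(x^*_{ij})=\int K(u)\chi(x+uh)\,du+O(1/H).$$
The integral varies by $O(1/H)$ within a level. The remaining design points form a fraction $O(h)$ of the total and have bounded fitted values. For $|u|\le1$, we have $\int_0^1\chi(x)\chi(x+uh)\,dx=\big|4|u|-2\big|-1$. Therefore
$$e_j^\top S_je_j\to\frac32\int_0^1(1-u^2)\big(|4u-2|-1\big)\,du=-\frac1{16}.\tag{S10}$$

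*Divergence.* Let $C_1\ge1$ be a constant bounding every $\|S_j\|$, and define the convex cones
$$\mathcal C_j=\{v:\ \|v\|_j\le32C_1\,e_j^\top v\}.$$
Note that $e_j\in\mathcal C_j$. Suppose $v_k\in\mathcal C_k$ for all $k\ne j$. Put $\Sigma=\sum_{k\ne j}e_k^\top v_k$ and $v=-S_j^*\sum_{k\ne j}v_k$. By (S3), (S9) and (S10), uniformly in the $v_k$,
$$e_j^\top v=\Big\{\frac1{16}+o(1)\Big\}\frac\Sigma{2\lambda},\qquad\|v\|_j\le\{C_1+o(1)\}\frac\Sigma{2\lambda}.$$
Fix $\beta$ with $1<\beta<(p-1)/(32\lambda)$. For large $N$ we obtain
$$v\in\mathcal C_j,\qquad e_j^\top v\ge\beta\,\Sigma/(p-1).\tag{S11}$$

Run backfitting from zero with $\mathbf Y=-e_1$. By (S3) with $j=k=1$ and (S10), the vector $\mathbf m_1^{(1)}=-S_1^*e_1$ is a nonzero element of $\mathcal C_1$. By (S11), each subsequent $\mathbf m_j^{(1)}$ is a nonzero element of $\mathcal C_j$.

The increments $\mathbf v^{(t)}=\mathbf m^{(t+1)}-\mathbf m^{(t)}$ follow the backfitting recursion with zero response, starting from $\mathbf v^{(0)}=\mathbf m^{(1)}$. By (S11) they remain in the cones, and each sweep multiplies $\min_je_j^\top v_j^{(t)}>0$ by at least $\beta$. The iterates are therefore unbounded for this $\mathbf Y$. The responses with bounded iterates form a linear subspace. It is proper, and so has measure zero.

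*Proof of (ii).* In these cases $\Delta\le1/2$ with probability tending to one, since $C_K\ge2$. Each level of column 1 then holds between $n/(2q)$ and $3n/(2q)$ points. Condition as in Lemma S4. For large $N$, the first coordinates are independent with densities at most $2q$ on their levels.

Fix one selected point in each level. It is farther than $h_1$ from both ends of its level, and from all other selected points of that level, with probability at least
$$(1-4qh_1)^{3n/(2q)}\ge n^{-3/10-o(1)}.$$
These events are independent across the $q\asymp\sqrt n$ levels, so at least one occurs with probability tending to one. At such a point $G$ has rank at most one, and $S_1$ is undefined. ∎
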